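\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\renewcommand\a{\bm{a}}
\newcommand\bmu{\bm{\mu}}
\newcommand\bxi{\bm{\xi}}
\newcommand\btau{\bm{\tau}}
\newcommand\bc{\bm{c}}
\newcommand\bv{\bm{v}}
\newcommand\g{\bm{g}}
\newcommand\h{\bm{h}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bz{\bm{0}}
\newcommand\R{\mathbf{R}}
\newcommand\cN{\mathcal{N}}
\newcommand\cR{\mathcal{R}}
\newcommand\TV{\mathrm{TV}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{The price of decoupling in the recovery\\ of a mixture of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering is decoupled: one can certify that a set of points stays together without looking at the other points. Jiang, Vavasis and Zhai used this property to recover a mixture of Gaussians from arbitrarily many samples, and they left the treatment of other algorithms as a challenge. We determine, with the sharp constant, the smallest separation of the means at which \emph{any} decoupled algorithm can recover a mixture. For three or more components in $\R^d$, with variance $\sigma^2$ and $N$ points each, the threshold is $\sigma(4d\log N)^{1/4}$ when $\log N=o(d)$, and it rises along an explicit curve to $2\sigma\sqrt d$ as $(\log N)/d$ grows. The lower bound holds for every rule in which adding points never splits a cluster, so it also covers single linkage and the standard density-based methods. It assumes nothing about running time or symmetry. The threshold is attained by a decoupled, agglomerative, polynomial-time rule. When $\log N=o(d)$ we also find the threshold for every polynomial error rate; labeling all of the points costs a factor of exactly $\sqrt2$ more than labeling most of them.
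\end{abstract}

\section{Introduction}
A clustering method receives points $\a_1,\ldots,\a_n\in\R^d$ and divides them into groups. Sum-of-norms clustering, due to Pelckmans et al.\ \cite{pelckmans}, Hocking et al.\ \cite{hocking} and Lindsten et al.\ \cite{lindsten}, does so by solving the convex problem
\begin{equation}
\min_{\x_1,\ldots,\x_n\in\R^d}\ \frac12\sum_{i=1}^n\norm{\x_i-\a_i}^2+\lambda\sum_{i<j}\norm{\x_i-\x_j}
\label{eq:son}
\end{equation}
and grouping the points whose optimal $\x_i$ coincide.

The usual test for such a method is a mixture of $K$ Gaussians $\cN(\bmu_m,\sigma_m^2I)$ with weights $w_m$. One asks how large the separation $\Delta=\min_{m\ne m'}\norm{\bmu_m-\bmu_{m'}}$ has to be. Panahi et al.\ \cite{panahi} showed that \eqref{eq:son} labels every point correctly at a separation that grows polylogarithmically with $n$. Jiang, Vavasis and Zhai \cite{jvz} removed the dependence on $n$ by labeling only the points within $\theta$ standard deviations of a mean. To cover most of the sample one takes $\theta$ of order $\sqrt d$, and their condition becomes
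\begin{equation}
\Delta\ge C\,\sigma_{\max}\sqrt d/w_{\min}.
\label{eq:jvz}
\end{equation}

The proof in \cite{jvz} rests on a theorem extracted from Chiquet et al.\ \cite{chiquet}. There is a test, involving only the points of a set $C$, that every cluster passes and that forces $C$ into a single cluster whatever the other points are. We call a method with such a test \emph{decoupled}. Jiang et al.\ close by pointing to this property as the source of their result, and by posing the analysis of other algorithms as a challenge.

Both guarantees are far from what other methods achieve. For a fixed number of balanced components with equal variances and $n\ge d$, the semidefinite relaxation of $K$-means labels most points correctly at a separation that depends on neither $n$ nor $d$ \cite{gv}. It is natural to ask whether a better decoupled method would close this gap, or whether the gap is the cost of decoupling itself.

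This paper answers that question. Let the components have common variance $\sigma^2$ and $N$ points each. For $0\le t<4$ put
\begin{equation}
\begin{aligned}
\Psi_2(t)&=-\tfrac12\log(1-t/4),\\
\Psi_3(t)&=\tfrac12\sup_{0<\beta\le1}\left\{-\log\beta+\tfrac34(1-\beta)t-(1/\beta-1)(1-t/4)\right\},
\end{aligned}
\label{eq:psi}
\end{equation}
and let $\Psi=\min(\Psi_2,\Psi_3)$. Theorem~\ref{thm:main} in Section~\ref{sec:main} shows that, as $d,N\to\infty$ at any relative rate, the least separation at which a decoupled method can recover all mixtures of up to $K\ge3$ components is $(1+o(1))\Delta_*$, where
\begin{equation}
\Delta_*=\sigma\sqrt{d\,\Psi^{-1}\!\left(\frac{\log N}{d}\right)}
\ \sim\
\begin{cases}
\sigma(4d\log N)^{1/4}&\text{if }(\log N)/d\to0,\\
2\sigma\sqrt d&\text{if }(\log N)/d\to\infty.
\end{cases}
\label{eq:threshold}
\end{equation}
Thus a growth with $n$, as in \cite{panahi}, and a factor $\sqrt d$, as in \eqref{eq:jvz}, are two ends of one obstruction, and no decoupled method avoids both. The factor $1/w_{\min}$ is not part of the obstruction: the method that attains \eqref{eq:threshold} does so even for very unequal weights. Two components turn out to be easier than three. For unequal variances, the factor $\sqrt d$ in \eqref{eq:jvz} is unavoidable even for small samples.

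The closest earlier lower bounds concern particular algorithms. Hartigan \cite{hartigan} showed that single linkage is inconsistent in dimension two and higher, and Dunlap and Mourrat \cite{dm} showed that \eqref{eq:son} cannot separate nearby balls. Kleinberg \cite{kleinberg} and Carlsson and M\'emoli \cite{cm} proved impossibility and classification theorems from axioms, without a statistical model. We know of no earlier lower bound on the separation that covers the whole class studied here. On the positive side, it is classical that comparing pairwise distances works at separation $d^{1/4}$ times logarithmic factors \cite{ds,ak}. What is new in our upper bound is that it has the optimal constant at every sample size. Our rule counts shared neighbors, an idea of Jarvis and Patrick \cite{jp} that was used with a fixed similarity threshold by Guha et al.\ \cite{rock}.

The lower bound comes from a single sample point. A component viewed in isolation does not reveal the directions in which the other components lie, so a decoupled method must attach to it most points at the typical distance $\sigma\sqrt d$ from its mean. A point at this distance from two means then joins the two components. Such a point can be supplied by one of the two components, which gives $\Psi_2$, or by a third, which gives $\Psi_3$. Section~\ref{sec:bridge} makes this precise using the soft-covering lemma of information theory \cite{wyner,cuff}. The matching rule is analyzed in Section~\ref{sec:rule}.

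\section{Decoupled rules}
\label{sec:decoupled}
A \emph{rule} $\cR$ assigns, measurably, a partition into clusters to each finite set $X\subset\R^d$. Its parameters, such as $\lambda$ in \eqref{eq:son}, may depend on the dimension, the variance and the intended sample size, but they are fixed before the points are seen. Parameters chosen from the data are treated in Section~\ref{sec:tuning}.

A rule is \emph{decoupled} if there is a family of finite sets, called \emph{cohesive}, such that for every $X$, each cluster of $X$ is cohesive and each cohesive subset of $X$ lies in one cluster. Theorem~1 of \cite{jvz} says that \eqref{eq:son} is decoupled. A rule is \emph{monotone} if, whenever $X\subset Y$, each cluster of $X$ lies in a cluster of $Y$. Following \cite{cm}, a rule is \emph{excisive} if it returns a single cluster when it is applied to one of its own clusters. The next statement is elementary, and is close to the equivalence of excisive and representable schemes in \cite{cm}.

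\begin{theorem}
\label{thm:char}
(a) A rule is decoupled if and only if it is monotone and excisive.

(b) Let $\cR$ be monotone. Apply $\cR$ to $X$, then to each resulting part, and so on until no part splits. This defines a decoupled rule, whose cohesive sets are the sets that $\cR$ leaves whole.
\end{theorem}

\begin{proof}
For (b), the final parts are left whole by $\cR$. If $\cR$ leaves $C\subset X$ whole, then monotonicity keeps $C$ inside one part at every step. For (a), a cluster of a decoupled rule is cohesive, so it stays together in every set that contains it, including itself. Hence the rule is monotone and excisive. The converse follows from (b), since iterating an excisive rule changes nothing.
\end{proof}

\noindent{\bf Note}: Our lower bounds use only monotonicity. Besides \eqref{eq:son}, applied to the points or to their images under a fixed feature map, the monotone rules include single linkage, robust single linkage \cite{cdkl}, and DBSCAN in the form of \cite{campello}, with noise points counted as singletons. In the last three, adding a point can only add vertices and edges to the graph whose components are the clusters.

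\medskip
We now fix the model. A sample from a mixture is $X_1\cup\cdots\cup X_K$, where $X_m$ consists of $n_m$ draws from $\cN(\bmu_m,\sigma_m^2I)$, all draws are independent, and $n=\sum_m n_m$. This is the model of \cite{jvz} conditioned on the labels. Unless stated otherwise, all $\sigma_m$ equal $\sigma$. The mixture is \emph{$\Delta$-separated} if its means are at pairwise distance at least $\Delta$.

Fix a tolerance $0\le\epsilon<1/2$. A rule \emph{recovers} the sample if there are $K$ distinct clusters, the $m$th of which contains at least $(1-\epsilon)n_m$ points of $X_m$. The rule \emph{merges} the sample if one cluster contains more than $\epsilon n_1$ points of $X_1$ and more than $\epsilon n_2$ points of $X_2$. A merged sample is not recovered.

A rule is \emph{$\delta$-reliable} (for $N$ and $\sigma$) if, for every $\bmu$, it recovers a sample of $N$ points from the single Gaussian $\cN(\bmu,\sigma^2I)$ with probability at least $1-\delta$. This is the case $K=1$ of recovery. It is also the first step of any analysis that, like the one in \cite{jvz}, treats each component in isolation.

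\section{Bridging theorem}
\label{sec:bridge}
We begin with a standard form of the soft-covering lemma \cite{wyner,cuff}, and include its short proof. Total variation distance is written $\TV$.

\begin{lemma}
\label{lem:cover}
Let $Q$ have density $\ell$ with respect to $P$. Take $N$ independent points from $P$ and replace a uniformly chosen one by an independent point from $Q$. For every $L>0$, this changes the law of the sample by at most $Q(\ell>L)+\sqrt{L/N}$ in total variation.
\end{lemma}

\begin{proof}
The new law has density $N^{-1}\sum_j\ell(\a_j)$, so the distance is $E(1-N^{-1}\sum_j\ell(\a_j))_+$. Replacing $\ell$ by $\ell'=\ell\,1_{\{\ell\le L\}}$ can only increase this expectation. Under $P$, the function $\ell'$ has mean $1-Q(\ell>L)$ and variance at most $L$. The bound follows from the Cauchy--Schwarz inequality.
\end{proof}

Call a cluster \emph{large} if it has at least $(1-\epsilon)N$ points. Let $A(X)$ be the set of all $\y\in\R^d$ that lie in a large cluster of $X\cup\{\y\}$. For a monotone rule, $A(X)$ increases with $X$. For a probability measure $Q$ on $\R^d$ define
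\[
e_\sigma(Q)=\sup_{\bmu}\ \Pr\big(\bmu+\g\notin A(X)\big),
\]
where $\g\sim Q$ and $X$ is an independent sample of $N-1$ points from $\cN(\bmu,\sigma^2I)$.

\begin{lemma}
\label{lem:absorb}
Suppose the rule is $\delta$-reliable, and let $Q$ have density $\ell$ with respect to $P=\cN(\bz,\sigma^2I)$. Then for every $L>0$,
\begin{align}
e_\sigma(Q)&\le\epsilon+\delta+\TV(P,Q),\label{eq:e1}\\
e_\sigma(Q)&\le L\epsilon+\delta+2Q(\ell>L)+\sqrt{L/N}.\label{eq:e2}
\end{align}
\end{lemma}

\begin{proof}
Put $\y=\bmu+\g$. If $\y\notin A(X)$, then either $X\cup\{\y\}$ has no large cluster, or it has one that omits $\y$. When $Q=P$, the first event has probability at most $\delta$, and the second has probability at most $\epsilon$ by exchangeability. This gives \eqref{eq:e1}. For general $Q$, Lemma~\ref{lem:cover} bounds the probability of the first event by $\delta+Q(\ell>L)+\sqrt{L/N}$. A change of measure bounds that of the second by $L\epsilon+Q(\ell>L)$.
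\end{proof}

\begin{theorem}
\label{thm:bridge}
Let $\cR$ be monotone, $N>1/(1-2\epsilon)$ and $K\ge2$. Fix $\sigma_1,\ldots,\sigma_K$ and an index $s\in\{1,\ldots,K\}$. Let $\bmu_1,\ldots,\bmu_K,\y$ be jointly distributed random vectors, and let $Q_m$ be the law of $\y-\bmu_m$. Suppose that, conditionally on the means, $\y$ has a density $\ell$ with respect to $\cN(\bmu_s,\sigma_s^2I)$.

Then for all $\Delta,L>0$, the supremum over deterministic $\Delta$-separated means of the probability that $\cR$ merges a sample with $N$ points per component is at least
\[
1-e_{\sigma_1}(Q_1)-e_{\sigma_2}(Q_2)-\Pr(\ell(\y)>L)-\sqrt{L/N}
-\Pr\Big(\min_{m\ne m'}\norm{\bmu_m-\bmu_{m'}}<\Delta\Big).
\]
\end{theorem}

\noindent{\bf Note}: The laws $Q_1,Q_2$ are unconditional, while $\ell$ is conditional. So $\y$ may be a very rare point of component $s$ once all the means are known, and still be an exactly typical point as seen from component 1 alone or from component 2 alone.

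\begin{proof}
Let $\btau\sim\cN(\bz,T^2I)$ be independent of everything else. Given the means and $\btau$, draw a set $X_m^-$ of $N-1$ points from $\cN(\bmu_m+\btau,\sigma_m^2I)$ for each $m$, independently of $\y$. Complete component $s$ with the point $\y+\btau$, and complete every other component with one more ordinary draw. Call this the planted sample.

For $m=1,2$, the total variation distance between the laws of $(\bmu_m+\btau,\y-\bmu_m)$ and $(\btau,\y-\bmu_m)$ is at most
\[
E\,\TV\big(\cN(\bmu_m,T^2I),\cN(\bz,T^2I)\big),
\]
which tends to $0$ as $T\to\infty$. The second pair has independent entries. Hence
\[
\limsup_{T\to\infty}\Pr\big(\y+\btau\notin A(X_m^-)\big)\le e_{\sigma_m}(Q_m).
\]
Suppose that $\y+\btau\in A(X_1^-)\cap A(X_2^-)$. By monotonicity, its cluster in the whole planted sample contains at least $(1-\epsilon)N-1>\epsilon N$ points of each of $X_1^-$ and $X_2^-$. So the planted sample is merged.

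The merging event does not depend on the order of the points within a component. We may therefore apply Lemma~\ref{lem:cover} to component $s$, conditionally on the means and $\btau$. Passing from the planted sample to an ordinary sample with means $\bmu_m+\btau$ lowers the probability of merging by at most $\Pr(\ell(\y)>L)+\sqrt{L/N}$. Finally, discard the event that the means are not $\Delta$-separated, bound the average over the remaining means by the supremum, and let $T\to\infty$.
\end{proof}

In our applications all the vectors are Gaussian, and the following lemma controls $\ell$. Put
\[
J(a,\beta)=\tfrac12\left(a^2+\beta-1-\log\beta\right).
\]

\begin{lemma}
\label{lem:info}
Let $a^2\le3$ and $0<\beta\le2$. Let $\h,\bxi$ be independent standard Gaussian vectors in $\R^d$, and let $\ell$ be the density of $\cN(a\h,\beta I)$ with respect to $\cN(\bz,I)$, evaluated at $a\h+\sqrt\beta\,\bxi$. If $dJ(a,\beta)\le c\log N$ and $c'>c$, then
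\[
\Pr(\ell>N^{c'})\le\frac{7c}{(c'-c)^2\log N}.
\]
\end{lemma}

\begin{proof}
We have $\log\ell=-\frac d2\log\beta+\frac12\|a\h+\sqrt\beta\bxi\|^2-\frac12\|\bxi\|^2$. Its mean is $dJ(a,\beta)$ and its variance is $\frac d2(a^4+2a^2\beta+(1-\beta)^2)$. Since $\beta-1-\log\beta\ge(1-\beta)^2/4$ on $(0,2]$, the variance is at most $7dJ(a,\beta)$. Apply Chebyshev's inequality.
\end{proof}

\section{Shared-neighbor rule}
\label{sec:rule}
We first record some properties of the functions in \eqref{eq:psi}, which we set equal to $+\infty$ for $t\ge4$. For $t<4$, differentiation shows that the supremum defining $\Psi_3$ is attained at the unique $\beta\in(0,1]$ with
\begin{equation}
\beta+\tfrac34\beta^2t+\tfrac14t=1.
\label{eq:beta}
\end{equation}
Substituting this value gives
\begin{equation}
\Psi_3(t)=J(a,\beta),\qquad a^2=\tfrac34(1-\beta)^2t.
\label{eq:psi3J}
\end{equation}
Both $\Psi_2$ and $\Psi_3$ are convex, vanish only at $0$, and tend to infinity as $t\to4$. Hence $\Psi$ is an increasing bijection from $[0,4)$ to $[0,\infty)$, and
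\begin{equation}
\Psi(ct)\le c\Psi(t)\quad(0<c\le1),\qquad \Psi(ct)\ge c\Psi(t)\quad(c\ge1).
\label{eq:scale}
\end{equation}
As $t\to0$, \eqref{eq:beta} gives $1-\beta\sim t$, so $\Psi(t)=\Psi_3(t)\sim t^2/4$. This yields the two limits in \eqref{eq:threshold}.

The rule has parameters $\sigma$, $N$ and $\lambda\ge0$. Two points $\y,\z$ are \emph{neighbors} if
\[
\sqrt{(2-\lambda)_+\,d}-4\ \le\ \norm{\y-\z}/\sigma\ \le\ \sqrt{(2+\lambda)d}+4 .
\]
Two points of $X$ are \emph{linked} if at least $N/2$ other points of $X$ are neighbors of both. Taking the connected components of the link graph is a monotone rule. The \emph{shared-neighbor rule} is the decoupled rule obtained from it by Theorem~\ref{thm:char}(b).

There are at most $n$ rounds of splitting, so the rule takes $O(n^2d+n^4)$ arithmetic operations. A cohesive set stays cohesive when $\lambda$ increases, so the rule has the same agglomeration property as \eqref{eq:son}. Observe that points that are unusually close are not neighbors. The rule is designed to collect a thin shell around each mean, which is where the mass lies. Write
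\[
S_m(\lambda)=\left\{\y:\ \left|\norm{\y-\bmu_m}^2-\sigma^2d\right|\le\lambda\sigma^2d\right\}.
\]

\begin{theorem}
\label{thm:rule}
Let $d\ge2$, $N\ge20$ and $\lambda\ge10/\sqrt d$. Consider a $\Delta$-separated mixture with all $n_m\ge N$. Put $t=\Delta^2/(\sigma^2d)$ and $u=\sqrt{2\log(40n/N)}$, and define $\omega$ by
\[
\sqrt{(2+\omega)d}=\sqrt{(2+\lambda)d}+5+u .
\]
With probability at least $1-n^2e^{-N/7}-nK^2p$, the shared-neighbor rule places each set $V_m=X_m\cap S_m(\lambda)$ in one cluster, and no cluster meets two of these sets. Here $p$ may be taken to be either of
\begin{align}
p&=\exp\big(-(d-1)\Psi(t-8\omega)\big)&&\text{if }t\ge8\omega,\label{eq:p1}\\
p&=\exp\left(-\frac{d(t-\omega)^2}{4+8t}\right)&&\text{if }t\ge\omega.\label{eq:p2}
\end{align}
When $K=2$, one may replace $\Psi$ by $\Psi_2$ in \eqref{eq:p1}.
\end{theorem}

\begin{proof}
Take $\sigma=1$. We use two standard inequalities \cite{blm}. First, a sum of independent indicators with mean at most $M$ reaches a level $k\ge M$ with probability at most $(eM/k)^k$. Second, a 1-Lipschitz function of a standard Gaussian vector has variance at most $1$, and deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$. For fixed $\y$ and $\z\sim\cN(\bmu_m,I)$, the second inequality gives
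\begin{equation}
\Pr\left(\left|\norm{\y-\z}-\sqrt{\norm{\y-\bmu_m}^2+d}\right|>1+r\right)\le2e^{-r^2/2}.
\label{eq:conc}
\end{equation}

\noindent\underline{Each $V_m$ is cohesive}\\
Condition on two points of $X_m$, and suppose both lie in $S_m(\lambda)$. By \eqref{eq:conc} with $r=3$, a further point of $X_m$ fails to be a neighbor of a given one of them with probability less than $0.023$. By Chebyshev's inequality it falls outside $S_m(\lambda)$ with probability at most $2/(\lambda^2d)\le0.02$. So it is a common neighbor lying in $V_m$ except with probability at most $0.07$. Among $N-2$ further points, more than $0.4N$ fail with probability at most $(0.07e/0.4)^{0.4N}\le e^{-N/7}$. Otherwise at least $0.6N-2\ge N/2$ succeed. If this happens for every pair, the link graph of the set $V_m$ by itself is complete, and $V_m$ is cohesive.

\medskip\noindent\underline{Linked points share a shell}\\
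Suppose $\y\notin S_m(\omega)$. Then either $(\norm{\y-\bmu_m}^2+d)^{1/2}$ exceeds $\sqrt{(2+\lambda)d}+5+u$, or else $\omega<1$ and it is less than
\[
\sqrt{(2-\omega)d}\le\sqrt{(2-\lambda)d}-5-u,
\]
where we used concavity of the square root. In both cases \eqref{eq:conc} shows that a point of $X_m$ is a neighbor of $\y$ with probability at most $2e^{-u^2/2}=N/(20n)$.

Call a neighbor $\z\ne\y$ of a sample point $\y$ \emph{stray} if $\z\in X_m$ for an $m$ with $\y\notin S_m(\omega)$. Given $\y$, the expected number of stray neighbors is at most $N/20$. There are $N/4$ or more with probability at most $(e/5)^{N/4}\le e^{-N/7}$. If every point has fewer than $N/4$, then two linked points have a common neighbor that is stray for neither. They therefore lie in a common shell $S_m(\omega)$.

So far we have excluded at most $n^2$ events of probability at most $e^{-N/7}$. If, in addition, no sample point lies in two of the shells $S_m(\omega)$, then no path of links joins $V_m$ to $V_{m'}$ for $m\ne m'$. It remains to show that a given sample point lies in two given shells, say $S_1(\omega)$ and $S_2(\omega)$, with probability at most $p$. Put $t'=\norm{\bmu_1-\bmu_2}^2/d\ge t$.

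\medskip\noindent\underline{Proof of \eqref{eq:p1}}\\
Suppose first that the point comes from one of the two components, say $\y=\bmu_1+\g$, and put $\bv=\bmu_2-\bmu_1$. Membership in both shells gives $2\g^T\bv\ge d(t'-2\omega)>0$ and $\norm{\g}^2\le d(1+\omega)$. The angle $\phi$ between $\g$ and $\bv$ is then acute, and
\[
4\cos^2\phi\ge\frac{(t'-2\omega)^2}{t'(1+\omega)}\ge\frac{t-4\omega}{1+\omega}\ge\min(t-8\omega,4).
\]
A spherical cap of angular radius $\phi_0\le\pi/2$ has normalized area at most $\sin^{d-1}\phi_0$, because its convex hull lies in a ball of radius $\sin\phi_0$. The probability is thus at most $\exp(-(d-1)\Psi_2(t-8\omega))$.

Next, for $\y\sim\cN(\bmu,I)$, any $\bc\in\R^d$, any real $r$ and any $0<\beta\le1$, Markov's inequality applied to $\exp(-\frac12(1/\beta-1)\norm{\y-\bc}^2)$ gives
\begin{equation}
\Pr\big(\norm{\y-\bc}^2\le rd\big)\le
\exp\left(-\frac d2\left[-\log\beta+(1-\beta)\frac{\norm{\bmu-\bc}^2}{d}-\Big(\frac1\beta-1\Big)r\right]\right).
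\label{eq:chernoff}
\end{equation}
Suppose the point comes from a third component, with mean $\bmu$, and take $\bc=(\bmu_1+\bmu_2)/2$. By the parallelogram law, $\norm{\bmu-\bc}^2\ge d(t-t'/4)$, and membership in both shells implies $\norm{\y-\bc}^2\le d(1+\omega-t'/4)$. The bracket in \eqref{eq:chernoff} is then at least
\[
-\log\beta+(1-\beta)(t-t'/4)-(1/\beta-1)(1+\omega-t'/4).
\]
This is nondecreasing in $t'$, since $1/\beta-1\ge1-\beta$. At $t'=t$ it is at least the expression maximized in the definition of $\Psi_3(t-4\omega)$. The probability is therefore at most $\exp(-d\Psi_3(t-4\omega))$, which completes the proof of \eqref{eq:p1}. This second case does not occur when $K=2$.

\medskip\noindent\underline{Proof of \eqref{eq:p2}}\\
A point in two shells lies in the shell of a component other than its own. Apply \eqref{eq:chernoff} with $\bc$ the mean of that component, $r=1+\omega$ and $\beta=1/(1+q)$, where $q\ge0$. The bracket is at least $q(t-\omega)-q^2(t+1/2)$. Take $q=(t-\omega)/(1+2t)$.
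\end{proof}

\section{Mixture of Gaussians}
\label{sec:main}
We can now prove the main result. From here on, $o(1)$ refers to the limit $d,N\to\infty$. No relation between $d$ and $N$ is assumed unless it is stated, and rules may depend on both.

\begin{theorem}
\label{thm:main}
Fix $\epsilon\in(0,1/2)$ and $\eta\in(0,1)$, and let $\Delta_*$ be given by \eqref{eq:threshold}.

(a) Necessary condition: Let $\Delta\le(1-\eta)\Delta_*$. For every $\delta$-reliable monotone rule there is a $\Delta$-separated mixture of three components, with $N$ points each, that the rule merges with probability at least $1-2\epsilon-2\delta-o(1)$. The $o(1)$ term does not depend on the rule. Consequently, every monotone rule fails to recover some $\Delta$-separated mixture of at most three components with probability at least $(1-2\epsilon)/3-o(1)$.

(b) Sufficient condition: Let $\Delta\ge(1+\eta)\Delta_*$. With probability $1-o(1)$, the shared-neighbor rule with $\lambda=10/\sqrt{\epsilon d}$ recovers any $\Delta$-separated mixture, with any number of components, for which
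\begin{equation}
\min_m n_m\ge N\quad\text{and}\quad\log(n/N)=o\big(\min(d,\log N)\big).
\label{eq:sizes}
\end{equation}
\end{theorem}

\begin{proof}
Take $\sigma=1$ and put $t_*=\Delta_*^2/d$, so that $d\Psi(t_*)=\log N$.

\medskip\noindent\underline{Proof of (a)}\\
Let $t=(1-\eta)t_*$. By \eqref{eq:scale}, $d\Psi(t)\le(1-\eta)\log N$. Let $\h,\h',\bxi$ be independent standard Gaussian vectors, and set
\begin{equation}
\bmu_1=-\tfrac12\sqrt t\,\h,\qquad\bmu_2=\tfrac12\sqrt t\,\h,\qquad\bmu_3=\tfrac12\sqrt{3t}\,\h'.
\label{eq:triangle}
\end{equation}
Each pairwise difference has law $\cN(\bz,tI)$. Since $\Delta^2\le(1-\eta)td$, the means are $\Delta$-separated with probability $1-o(1)$.

If $\Psi(t)=\Psi_2(t)$, take
\[
s=1,\qquad\beta=1-t/4,\qquad\y=\sqrt\beta\,\bxi.
\]
Then $\y-\bmu_1$ and $\y-\bmu_2$ are standard Gaussian. Moreover $\y-\bmu_s=a\h+\sqrt\beta\bxi$ with $a^2=t/4$, and $J(a,\beta)=\Psi_2(t)$.

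Otherwise $\Psi(t)=\Psi_3(t)$. Let $\beta$ solve \eqref{eq:beta}, and take
\[
s=3,\qquad\y=\beta\bmu_3+\sqrt\beta\,\bxi.
\]
Equation \eqref{eq:beta} says exactly that $\y-\bmu_1$ and $\y-\bmu_2$ are again standard Gaussian. Moreover $\y-\bmu_s=-a\h'+\sqrt\beta\bxi$ with $a\ge0$ as in \eqref{eq:psi3J}, so $a^2\le3$ and $J(a,\beta)=\Psi_3(t)$.

In both cases we apply Theorem~\ref{thm:bridge} with $L=N^{1-\eta/2}$. Inequality \eqref{eq:e1} gives $e_1(Q_m)\le\epsilon+\delta$ for $m=1,2$, and Lemma~\ref{lem:info} gives $\Pr(\ell(\y)>L)=o(1)$. This proves the first assertion. For the second, let $\delta$ be the supremum of the failure probabilities over the stated mixtures. The rule is $\delta$-reliable, so $\delta\ge1-2\epsilon-2\delta-o(1)$.

\medskip\noindent\underline{Proof of (b)}\\
A point of $X_m$ misses $S_m(\lambda)$ with probability at most $2/(\lambda^2d)=\epsilon/50$. Hence $|V_m|\ge(1-\epsilon)n_m$ for all $m$, except with probability at most $K(e/50)^{\epsilon N}$. By \eqref{eq:sizes}, $n=N^{1+o(1)}$ and $K\le n/N=N^{o(1)}$. So this probability tends to zero, as does $n^2e^{-N/7}$.

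In Theorem~\ref{thm:rule} we have $\omega=O(u/\sqrt d)$, which is $o(\min(1,\sqrt{(\log N)/d}))$ by \eqref{eq:sizes}. Since $\Psi(t)\sim t^2/4$ near zero, this means $\omega=o(t_*)$. Eventually, then, $\Delta^2/d-8\omega\ge(1+\eta)t_*$. By \eqref{eq:p1} and \eqref{eq:scale},
\[
nK^2p\le N^{1+o(1)}\,N^{-(1+\eta)(1-1/d)}=o(1).\qedhere
\]
\end{proof}

For comparison with \eqref{eq:jvz}, write $w_{\min}=N/n$ and keep $\lambda$ as in part (b). In every dimension $d\ge2$, \eqref{eq:p1} gives $p=0$ once $t\ge4+8\omega$. This holds when
\[
\Delta\ge\sigma\left(2\sqrt d+C_\epsilon\sqrt{\log(2/w_{\min})}\right).
\]
For fixed weights the failure probability is then exponentially small in $n$. So, for equal variances, the factor $1/w_{\min}$ in \eqref{eq:jvz} becomes an additive logarithmic term. Part (a) shows that the leading term $2\sigma\sqrt d$ cannot be lowered in any guarantee for a decoupled rule that is uniform in $n$.

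The third component in part (a) is essential. If there are at most two, the threshold for polynomially many samples is of order $\sigma d^{1/4}$, with no logarithm.

\begin{corollary}
\label{cor:two}
Consider mixtures of at most two components with $N\le n_m\le\kappa N$, where $\kappa$ is fixed. Put $\Delta_2^2=4\sigma^2d(1-N^{-2/d})$. There are $c,C>0$, depending only on $\epsilon$ and $\kappa$, such that the following holds. The shared-neighbor rule recovers all such $\Delta$-separated mixtures with probability $1-o(1)$ if $\Delta^2\ge(1+\eta)\Delta_2^2+C\sigma^2\sqrt d$. No monotone rule does so if $\Delta^2\le\max((1-\eta)\Delta_2^2,\ c\sigma^2\sqrt d)$.
\end{corollary}

\begin{proof}
Take $\sigma=1$. We have $d\Psi_2(\Delta_2^2/d)=\log N$, and \eqref{eq:scale} also holds for $\Psi_2$. Sufficiency follows as in part (b) from the case $K=2$ of Theorem~\ref{thm:rule}, because now $\omega=O(1/\sqrt d)$. The first construction in part (a) does not use $\bmu_3$. With $t=(1-\eta/2)\Delta_2^2/d$, it excludes $\Delta^2\le(1-\eta)\Delta_2^2$.

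For the other term, let $c=1/2-\epsilon$. Take $\bmu_1,\bmu_2$ from \eqref{eq:triangle} with $t=2c/\sqrt d$, and let $s=1$ and $\y=\bmu_1+\bxi$. Then $\ell=1$, $Q_1=\cN(\bz,I)$ and $Q_2=\cN(\bz,(1+t)I)$. Pinsker's inequality gives $\TV(Q_1,Q_2)\le t\sqrt{d/8}\le c$. By Theorem~\ref{thm:bridge} with $L=1$ and \eqref{eq:e1}, an $o(1)$-reliable rule merges some such mixture with probability at least $1-2\epsilon-c-o(1)=c-o(1)$.
\end{proof}

The model of \cite{jvz} allows unequal variances. In that generality, the dependence of \eqref{eq:jvz} on $d$ is optimal among all decoupled rules, however slowly $N$ grows.

\begin{corollary}
\label{cor:unequal}
Let $\sigma_1>\sigma_2$, and let a monotone rule be $\delta$-reliable for both values. If $\Delta^2\le(1-\eta)(\sigma_1^2-\sigma_2^2)d$, then the rule merges some $\Delta$-separated mixture of two components with these standard deviations with probability at least $1-2\epsilon-2\delta-o(1)$.
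\end{corollary}

\begin{proof}
In Theorem~\ref{thm:bridge} take $\bmu_1=\bz$, $\bmu_2=\sqrt{\sigma_1^2-\sigma_2^2}\,\h$, $\y=\bmu_2+\sigma_2\bxi$, $s=2$ and $L=1$. Then $\ell=1$ and $Q_m=\cN(\bz,\sigma_m^2I)$, so \eqref{eq:e1} applies.
\end{proof}

\section{Agglomerative families}
\label{sec:tuning}
In practice one computes the whole tree of clusters and chooses $\lambda$ afterward. We show that this does not lower the threshold, even if $\lambda$ is chosen with knowledge of the true labels. No reliability assumption is needed here.

Call a family $(\cR_\lambda)_{\lambda\ge0}$ of translation-invariant monotone rules a \emph{local hierarchy} if it has two properties. First, for each $X$ the partition coarsens as $\lambda$ increases, is right-continuous in $\lambda$, and is eventually a single cluster if $|X|\ge N$. Second, for each $\lambda_0$ and $n$ there is a distance $R$ with the following property: if $X$ and $Y$ have at most $n$ points in all and are more than $R$ apart, then for all $\lambda\le\lambda_0$ the clusters of $X\cup Y$ are those of $X$ together with those of $Y$.

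Sum-of-norms clustering is a local hierarchy. The second property holds because it is decoupled and its clusters have diameter at most $2\lambda(n-1)$ \cite{jvz}. Other examples are the shared-neighbor rule, single linkage, and the density-based rules of Section~\ref{sec:decoupled} indexed by their radius, with neighbor count less than $N$.

\begin{corollary}
\label{cor:oracle}
Fix $K\ge4$ and $0<\delta<1/2-\epsilon$, and let $\Delta\le(1-\eta)\Delta_*$. For every local hierarchy there is a $\Delta$-separated mixture of exactly $K$ components, with $N$ points each, such that with probability at least
\[
\big(1-(1-\delta)^{K-3}\big)(1-2\epsilon-2\delta)-o(1)
\]
no value of $\lambda$ recovers the sample.
\end{corollary}

\begin{proof}
For a sample $X$ of $N$ points from one Gaussian, let $\Lambda(X)$ be the least $\lambda$ at which $X$ has a large cluster. Its law does not depend on the mean. Choose a quantile $\lambda_0$ with $\Pr(\Lambda\le\lambda_0)\ge1-\delta$ and $\Pr(\Lambda\ge\lambda_0)\ge\delta$. Then $\cR_{\lambda_0}$ is $\delta$-reliable. Theorem~\ref{thm:main}(a) supplies three means whose sample it merges with probability at least $1-2\epsilon-2\delta-o(1)$. The merge persists when points are added and when $\lambda$ increases, so it excludes all $\lambda\ge\lambda_0$.

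Place the other $K-3$ means so far away that, with probability $1-o(1)$, each of their samples is more than $R$ from all other points. If one of these samples has $\Lambda\ge\lambda_0$, then no $\lambda<\lambda_0$ recovers the mixture. This event has probability at least $1-(1-\delta)^{K-3}$, and it is independent of the first three components.
\end{proof}

\section{Subexponential samples}
When $\log N=o(d)$ we can describe both sides of the threshold more precisely. Below it, a reliable rule places nearly the whole mixture in one cluster.

\begin{theorem}
\label{thm:collapse}
Fix $K\ge3$, $\epsilon\in(0,1/2)$ and $\eta\in(0,1)$. Let $\log N=o(d)$ and $\Delta\le(1-\eta)\sigma(4d\log N)^{1/4}$. For every monotone rule that is $\delta$-reliable with $\delta=o(1)$, there is a $\Delta$-separated mixture of $K$ components, with $N+\lceil\sqrt N\rceil$ points each, such that with probability $1-o(1)$ a single cluster contains at least $(1-\epsilon)N$ points of every component.
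\end{theorem}

\begin{proof}
Take $\sigma=1$, put $M=\lceil\sqrt N\rceil$, and fix $\rho\in(1/2,1-\epsilon)$. Write $\gamma_{\bmu}=\cN(\bmu,I)$.

We first show that one component attaches a set of measure more than $\rho$. Let $X^j$ be the first $j$ points of a sample from $\gamma_{\bmu}$, and let $B_j$ be the event $\gamma_{\bmu}(A(X^j))\le\rho$. For $N\le j\le N+M$, let $W_j$ count the points $\a\in X^j$ with $\a\in A(X^j\setminus\{\a\})$. By reliability and monotonicity, $W_j\ge(1-\epsilon)N$ except with probability $\delta$. On $B_j$, monotonicity also gives $\gamma_{\bmu}(A(X^j\setminus\{\a\}))\le\rho$ for every $\a\in X^j$. Conditioning on the other $j-1$ points in each term of $W_j$, we obtain
\[
(1-\epsilon)N\big(\Pr(B_j)-\delta\big)\le E[W_j1_{B_j}]\le j\rho\Pr(B_{j-1}).
\]
Thus $\Pr(B_j)\le q\Pr(B_{j-1})+\delta$ for a constant $q<1$ and all large $N$. It follows that $\Pr(B_{N+M})\le q^M+\delta/(1-q)=o(1)$, uniformly in $\bmu$.

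Now put $b=2\sqrt{(1-\eta)(\log N)/d}=o(1)$. Let $\bmu_m=\btau+\sqrt{b/2}\,\h_m$, where the $\h_m$ are standard Gaussian, $\btau\sim\cN(\bz,T^2I)$, and all are independent. These means are $\Delta$-separated with probability $1-o(1)$. As in the proof of Theorem~\ref{thm:bridge}, we choose $T$ so large that $\bmu_3-\bmu_1\sim\cN(\bz,bI)$ is independent of $(\bmu_1,X_1)$ up to $o(1)$ in total variation.

For a fixed set $A$ and $\bv\sim\cN(\bz,bI)$, the measure of $A$ under $\cN(\bv,(1-b)I)$ has mean $\gamma_{\bz}(A)$ and variance at most $b$. Indeed, as a function of $\bv/\sqrt b$ it is obtained from $1_A$ by multiplying the Hermite coefficients of degree $k$ by $b^{k/2}$. Let $Q=\cN(\bmu_3,(1-b)I)$. We conclude that $Q(A(X_1))\ge\rho-o(1)$ with probability $1-o(1)$, and likewise for $X_2$. So $D=A(X_1)\cap A(X_2)$ satisfies $Q(D)\ge2\rho-1-o(1)$.

Let $\ell$ be the density of $Q$ with respect to $\gamma_{\bmu_3}$, and let $L=N^{1-\eta/2}$. Since $dJ(0,1-b)\sim(1-\eta)\log N$, Lemma~\ref{lem:info} gives $Q(\ell>L)=o(1)$. Hence
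\[
\gamma_{\bmu_3}(D)\ge\frac{Q(D)-Q(\ell>L)}{L}\ge(2\rho-1-o(1))\,N^{-1+\eta/2}.
\]
Given the means, $X_3$ is independent of $D$, so it meets $D$ with probability $1-o(1)$.

With probability $1-o(1)$, each $X_m$ by itself has a large cluster $G_m$. A point of $X_3\cap D$ is clustered with at least $(1-\epsilon)N-1$ points of each of $X_1$ and $X_2$. Since $2(1-\epsilon)N-1>N+M$ for large $N$, its cluster meets both $G_1$ and $G_2$, and so contains both. The same argument applies to every pair of components. A union bound and an average over the means finish the proof.
\end{proof}

Above the threshold, the best tolerance is a power of $N$ that we can identify.

\begin{theorem}
\label{thm:rate}
Fix $\alpha\in(0,1]$ and $\eta\in(0,1)$, and let $\log N=o(d)$. Take $\epsilon=N^{-\alpha}$ if $\alpha<1$, and $\epsilon=0$ if $\alpha=1$. Put
\[
\Delta_\alpha^2=2(1+\sqrt\alpha)\,\sigma^2\sqrt{d\log N}.
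\]

(a) If $\Delta\le(1-\eta)\Delta_\alpha$, then every $o(1)$-reliable monotone rule merges some $\Delta$-separated mixture of three components, with $N$ points each, with probability $1-o(1)$.

(b) If $\Delta\ge(1+\eta)\Delta_\alpha$, then the shared-neighbor rule with $\lambda=2\sqrt{(1+\eta)\alpha(\log N)/d}$ recovers any $\Delta$-separated mixture satisfying \eqref{eq:sizes} with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. We use the fact that $J(0,1+r)\sim r^2/4$ as $r\to0$.

For (a), let $b=2\sqrt{(1-\eta)(\log N)/d}$, and use the means \eqref{eq:triangle} with $t=(1+\sqrt\alpha)b$. They are $\Delta$-separated with probability $1-o(1)$. Take $s=3$ and $\y=\bmu_3+\sqrt{1-b}\,\bxi$. Then $Q_1=Q_2=\cN(\bz,(1+\sqrt\alpha\,b)I)$, and
\[
dJ(0,1+\sqrt\alpha\,b)\sim(1-\eta)\alpha\log N,\qquad dJ(0,1-b)\sim(1-\eta)\log N.
\]
By the first relation, Lemma~\ref{lem:info} and \eqref{eq:e2} with $L=N^{(1-\eta/2)\alpha}$, we have $e_1(Q_m)=o(1)$ for $m=1,2$. By the second relation and Lemma~\ref{lem:info}, the remaining terms in Theorem~\ref{thm:bridge} are $o(1)$ for $L=N^{1-\eta/2}$.

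For (b), we may assume $\Delta=(1+\eta)\Delta_\alpha$. By the Chernoff bound for the chi-squared distribution, a point of $X_m$ misses $S_m(\lambda)$ with probability at most
\[
e^{-dJ(0,1+\lambda)}+e^{-dJ(0,1-\lambda)}=N^{-(1+\eta)\alpha+o(1)}.
\]
Since $K=N^{o(1)}$ and $n=N^{1+o(1)}$, Markov's inequality shows that $|V_m|\ge(1-\epsilon)n_m$ for all $m$ with probability $1-o(1)$, including when $\alpha=1$. In Theorem~\ref{thm:rule} we have $t=o(1)$ and $\omega=\lambda+o(\sqrt{(\log N)/d})$. Eventually $t-\omega\ge2(1+\eta)\sqrt{(\log N)/d}$, so \eqref{eq:p2} gives $p\le N^{-(1+\eta)^2+o(1)}$. Hence $nK^2p=o(1)$.
\end{proof}

The case $\alpha=1$ is exact recovery, the goal in \cite{panahi}, and its threshold is $(1+o(1))\sqrt2\,\Delta_*$. Thus, for subexponential samples, giving up the outlying points as in \cite{jvz} saves a decoupled rule a factor of $\sqrt2$ in the separation and no more.

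\section{Discussion}
Decoupling lets one prove that a component holds together without examining the rest of the data. The same property prevents the rule from learning where the other components lie, and \eqref{eq:threshold} is the resulting cost. A method that recovers mixtures below this separation must sometimes split a cluster when it receives more points. The lower bounds do not apply to methods that have this freedom, such as those that first project the data onto its principal components.

Some questions remain. Our constants are asymptotic in $d$ and $N$, and the optimal rule needs to know $\sigma$ and a lower bound on the component sizes. We have not determined the sharp constant for two components when $\log N=O(\sqrt d)$, nor the sharp constant for unequal variances. Finally, the shared-neighbor rule is combinatorial. It would be interesting to know whether a decoupled convex formulation in the spirit of \eqref{eq:son} can reach $\Delta_*$.

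\end{document}
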